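\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Em}{\widehat{\mathbb{E}}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\Favg}{F_{\mathrm{avg}}}

\title{A short proof that few average gate fidelities\\
determine a quantum gate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average gate fidelities with Clifford gates are among the most robust data
that can be collected about a quantum process. Roth, Kueng, Kimmel, Liu, Gross,
Eisert and Kliesch proved that order $d^2\log d$ of them, chosen at random,
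allow a least-squares fit to reconstruct every multi-qubit gate in dimension
$d$, stably under noise and under deviations from unitarity. Their proof
combines the fourth-order representation theory of the Clifford group with the
machinery of low-rank matrix recovery. We give a short, self-contained proof of
the full statement that needs neither. Its ingredients are the $3$-design
property, a Gaussian integral, Hoeffding's lemma and the convexity of $1/x$.
The same argument applies to every unitary $3$-design and removes the
logarithm, so that the optimal order of $d^2$ fidelities suffices.
\end{abstract}

\tableofcontents

\section{Introduction}

To improve a quantum gate in the laboratory, one has to know which operation is
actually being carried out. Two families of methods address different parts of
this problem. \emph{Randomised benchmarking} \cite{Knill,Magesan} estimates
\emph{average gate fidelities} (AGFs) in a way that tolerates imperfect state
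preparation and measurement, but each AGF is only one number. \emph{Compressed
sensing} \cite{Gross,Flammia} gives a complete description of a low-rank state
or process from few measurement settings, provided that these are random enough.

The two were connected in several steps. Kimmel et al.\ \cite{Kimmel} showed
that AGFs with Clifford gates determine the unital part of a channel. Kimmel and
Liu \cite{KimmelLiu} proved a compressed sensing guarantee for all unitary gates
when the reference gates come from a unitary $4$-design, which the Clifford
group is not. Roth et al.\ \cite{Roth} then proved that order $d^2\log d$ random
Clifford gates suffice nonetheless. Their proof has two layers. The algebraic
layer bounds a fourth moment by means of a Weingarten calculus for the Clifford
group, built on the decomposition of its fourth tensor power
\cite{ZKGG,Helsen}. The analytic layer establishes a null space property
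\cite{Kabanava} by Mendelson's small ball method \cite{Mendelson,Tropp}, the
non-commutative Khintchine inequality and the matrix Chernoff inequality.

The closest later work concerns measurement vectors drawn from complex
projective designs. Gilles \cite{Gilles} observed that a third moment can
replace the fourth in the small ball method, so that projective $3$-designs
suffice. Huang and Li \cite{HuangLi} removed the logarithm for projective
$4$-designs by adding results on heavy-tailed covariance estimation. Yang, Xiao
and Zhu \cite{Yang} built measurements that separate all pure states from
linearly many samples of a projective $3$-design. These statements do not cover
AGFs, whose measurement vectors are maximally entangled and do not even form a
projective $2$-design. The idea of Gilles does carry over, and we use it. On its
own it would shorten the algebraic layer and leave the analytic one in place.

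Here we replace both layers. The resulting proof
\begin{enumerate}[label=(\roman*),nosep]
\item gives the entire recovery guarantee of Ref.~\cite{Roth}, including its
version for approximately unitary channels,
\item uses nothing about the Clifford group beyond the $3$-design property,
\item uses no concentration result beyond Hoeffding's lemma for bounded real
random variables, and no nets, symmetrisation or contraction principle, and
\item requires only order $d^2$ fidelities.
\end{enumerate}

The main technical point is to study the \emph{reciprocals} of suitably shifted
fidelities. They are bounded, and each is a Gaussian average of one fixed family
of functions, so a single change of measure controls all their empirical means.
This change of measure is the PAC-Bayesian method \cite{McAllester} with
Gaussian smoothing \cite{Langford,Audibert}, which has been applied to sample
covariance matrices by Oliveira \cite{Oliveira} and Zhivotovskiy
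\cite{Zhivotovskiy}, among others. Our contribution is to put the unknown
density matrix into the covariance of the Gaussian, and to detect the difference
of two density matrices through the convexity of the reciprocal.

\section{Main results}\label{sec:main}

A quantum channel on $\CC^d$ is a completely positive and trace-preserving map.
It is \emph{unital} if it fixes the identity. Its AGF with a gate
$\mc U:\rho\mapsto U\rho U^\dagger$ is
\begin{equation}
  \Favg(\mc U,\mc X)=\int\langle\phi|U^\dagger
  \mc X(|\phi\rangle\langle\phi|)U|\phi\rangle\rmd\phi ,
\end{equation}
where $\phi$ is uniform on the unit sphere. Let $\mc C_1,\dots,\mc C_m$ be
independent, uniformly random Clifford gates. The data are
\begin{equation}
  f_i=\Favg(\mc C_i,\mc X)+\epsilon_i,\qquad i=1,\dots,m,
\end{equation}
with arbitrary noise $\epsilon\in\RR^m$. The estimator of Ref.~\cite{Roth} is
the convex program
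\begin{equation}\label{eq:algorithm}
  \text{minimise}\quad\sum_{i=1}^m\bigl(\Favg(\mc C_i,\mc Z)-f_i\bigr)^2
  \quad\text{over unital quantum channels }\mc Z .
\end{equation}
We write $\|\cdot\|$ for the Frobenius norm of the Choi matrix, which is
normalised to have unit trace for channels.

\begin{theorem}[Recovery of unitary gates]\label{thm:main}
There are absolute constants $c,\gamma,C>0$ such that the following holds for
$d=2^n$ and $m\ge c\,d^2$. With probability at least $1-e^{-\gamma m}$,
simultaneously for all unitary channels $\mc X$ and all $\epsilon\in\RR^m$,
every minimiser $\mc Z^\sharp$ of \eqref{eq:algorithm} satisfies
\begin{equation}
  \|\mc Z^\sharp-\mc X\|\le C\,\frac{d^2}{\sqrt m}\,\|\epsilon\|_{\ell_2}.
\end{equation}
\end{theorem}

\noindent Three comments are in order.
\begin{enumerate}[label=(\roman*),nosep]
\item With the stronger hypothesis $m\ge c\,d^2\log d$, this is Theorem~2 of
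Ref.~\cite{Roth}. Their more general Theorem~19 allows approximately unitary
channels, any $\ell_q$-norm in the fit, and errors in trace norm. It is
contained in Theorem~\ref{thm:general} below, which is what we prove.
\item The order $d^2$ is optimal. Unitary channels form a manifold of dimension
$d^2-1$, which has no continuous injection into $\RR^m$ if $m<d^2-1$.
\item Our constants are explicit but chosen for brevity, and far from the values
suggested by the numerics of Ref.~\cite{Roth}. The theorems there leave the
constants unspecified.
\end{enumerate}

\medskip
The proof, given in Section~\ref{sec:details}, runs as follows. Positivity
reduces the theorem to the claim that the sampled fidelities separate any two
density matrices that have the same marginals and are far apart in Frobenius
norm. (That positivity can do the work of a rank penalty is well known
\cite{Demanet,Kalev,Kabanava}.) Let $a,b\ge2$ be the rescaled and shifted
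fidelities of these two matrices with a random gate. Then
\begin{equation}\label{eq:idea}
  |a-b|\;\ge\;\frac{(a-b)^2}{ab(a+b)}\;=\;\frac1a+\frac1b-\frac{2}{(a+b)/2}.
\end{equation}
Second and third moments show that the middle expression has mean at least a
constant. The right-hand side consists of three reciprocals, belonging to the
two density matrices and to their midpoint. Their empirical means are uniformly
close to their true means, so the empirical mean of $|a-b|$ is at least a
constant.

\section{Conclusion and outlook}

The recovery of gates from Clifford fidelities does not depend on how the
Clifford group fails to be a $4$-design. Three moments are enough, and the step
from moments to a finite sample can be taken with scalar inequalities. The
logarithm in Ref.~\cite{Roth} entered through the operator norm of a random
matrix. No such norm appears here.

The sampling step, Lemma~\ref{lem:uniform}, assumes only that the measurement
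vectors are independent, identically distributed and of fixed length. It may
therefore help with other structured rank-one measurements. We have not pursued
realistic constants or the best dependence on the Kraus rank, and we do not
revisit the separate results of Ref.~\cite{Roth} on the number of channel uses
and on the unitarity.

\section{Details and proofs}\label{sec:details}

Section~\ref{sec:design} recalls the $3$-design property, and
Sections~\ref{sec:second} and~\ref{sec:third} treat the two moments that we
need. The recovery guarantee is proved in Section~\ref{sec:proof}.

Throughout, $d\ge2$ and $D=d^2$. A \emph{state} is a density matrix on
$\CC^d\otimes\CC^d\cong\CC^D$. We write $\|\cdot\|_p$ for the Schatten norms and
$\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. With
$|\psi\rangle=d^{-1/2}\sum_j|j\rangle|j\rangle$, the Choi matrix of a channel is
$J(\mc X)=(\mc X\otimes\mathrm{id})(|\psi\rangle\langle\psi|)$. The map $J$
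identifies the unital channels with the set $\mc K$ of states whose two partial
traces equal $\Id/d$. Unitary channels correspond to states of rank one.

For a unitary $U$ on $\CC^d$ and a Hermitian $X$ on $\CC^D$ put
\begin{equation}
  v_U=d\,(U\otimes\Id)|\psi\rangle,\qquad S_X(U)=\langle v_U,Xv_U\rangle .
\end{equation}
Thus $\|v_U\|^2=D$, the function $S_X$ is linear in $X$, and $S_\rho\ge0$ for
states $\rho$. The standard relation between average and entanglement fidelity
\cite{Horodecki,Nielsen} reads, for any channel $\mc X$,
\begin{equation}\label{eq:fidelity}
  \Favg(\mc U,\mc X)=\frac{S_{J(\mc X)}(U)+d}{d(d+1)} .
\end{equation}
Given independent copies $U_1,\dots,U_m$ of a random unitary $U$ and a function
$h$, we write $\EE h=\EE[h(U)]$ for the true mean and
$\Em h=\frac1m\sum_ih(U_i)$ for the empirical mean.

\subsection{Averages over the Clifford group}\label{sec:design}

A random unitary $U$ is a \emph{unitary $3$-design} if the map
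$A\mapsto\EE[U^{\otimes3}A\,(U^\dagger)^{\otimes3}]$ is the same as for the Haar
measure on $\mathrm U(d)$. In that case every polynomial that is homogeneous of
degree $k\le3$ both in the entries of $U$ and in their conjugates has its Haar
mean. In particular, $\EE S_X^2$ and $\EE S_X^3$ may be computed with the Haar
measure.

\begin{proposition}[Zhu \cite{Zhu}, Webb \cite{Webb}]\label{prop:design}
For $d=2^n$, a uniformly random Clifford unitary is a unitary $3$-design.
\end{proposition}

This published fact is also used in Ref.~\cite{Roth}. For completeness we
recall the orbit count behind it, which is due to these authors.

\begin{proof}
For either group, the averaging map is the orthogonal projection onto the
operators that commute with all $U^{\otimes3}$. The Haar range lies inside the
Clifford range. It contains the permutations of the three tensor factors, whose
span has dimension $6$ if $n\ge2$ and $5$ if $n=1$. It suffices to show that the
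Clifford range is no larger.

Expand an invariant operator in products $P\otimes Q\otimes R$ of Pauli
matrices. Invariance under Pauli conjugation leaves only terms with
$R\propto PQ$. Clifford conjugation permutes these up to signs, so there is at
most one free coefficient for each orbit of pairs $(P,Q)$. The action on Pauli
matrices modulo phases is that of $\mathrm{Sp}(2n,\mathbb F_2)$. By Witt's
theorem the orbits are $P=Q=\Id$; $P=\Id\ne Q$; $Q=\Id\ne P$; $P=Q\ne\Id$; the
anticommuting pairs; and, if $n\ge2$, the remaining commuting pairs.
\end{proof}

\subsection{The second moment}\label{sec:second}

The following identity is Corollary~12 of Ref.~\cite{Roth}. We derive it
directly from Schur orthogonality.

\begin{lemma}[Second moment]\label{lem:second}
Let $U$ be a unitary $3$-design. If $W$ is Hermitian and both its partial traces
vanish, then $\EE S_W^2=\frac{D}{D-1}\|W\|_2^2$.
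\end{lemma}

\begin{proof}
Take $U$ Haar random, and let $B_1,\dots,B_{D-1}$ be an orthonormal basis of the
traceless Hermitian $d\times d$ matrices. By assumption
$W=\sum_{j,k}w_{jk}B_j\otimes B_k^T$ with real $w_{jk}$. Since
$\langle\psi|A\otimes B^T|\psi\rangle=\Tr(AB)/d$,
\[
  S_W(U)=d\sum_{j,k}w_{jk}\Tr(B_jUB_kU^\dagger).
\]
These traces are the matrix entries of the irreducible representation of
$\mathrm U(d)$ on traceless matrices. By Schur orthogonality they are mutually
orthogonal with mean square $1/(D-1)$. Finally, $\sum_{j,k}w_{jk}^2=\|W\|_2^2$.
\end{proof}

\subsection{A third moment bound}\label{sec:third}

\begin{lemma}[Third moment]\label{lem:third}
Let $U$ be a unitary $3$-design. Then $\EE S_\rho^3\le36$ for every state
$\rho$.
\end{lemma}

\begin{proof}
Take $U$ Haar random. By convexity we may assume that $\rho$ is pure. By the
Schmidt decomposition and the two-sided invariance of the Haar measure, we may
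assume that its vector is $\sum_js_j|j\rangle|j\rangle$ with $s_j\ge0$ and
$\sum_js_j^2=1$. Then $S_\rho=d\,|\sum_jz_j|^2$ with $z_j=s_jU_{jj}$. Invariance
under diagonal unitaries shows that
$z_{j_1}z_{j_2}z_{j_3}\bar z_{k_1}\bar z_{k_2}\bar z_{k_3}$ has mean zero unless
$(k_1,k_2,k_3)$ is one of the at most six rearrangements of $(j_1,j_2,j_3)$.
Hence
\[
  \EE S_\rho^3\le6d^3\,\EE\Bigl(\sum_js_j^2|U_{jj}|^2\Bigr)^3
  \le6d^3\,\EE|U_{11}|^6=\frac{36\,d^3}{d(d+1)(d+2)}\le36 .
\]
The second step is convexity, and the third uses that $U_{11}$ is a coordinate
of a uniformly random unit vector in $\CC^d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (recovery of unitary gates)}
\label{sec:proof}

By \eqref{eq:fidelity}, the noiseless data of a channel with Choi matrix $X$ are
given by the linear map $\mc A$ with components
\begin{equation}\label{eq:A}
  \mc A_i(X)=\frac{S_X(U_i)+d\Tr X}{d(d+1)} .
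\end{equation}
For a state $X$, let $X|_c$ be what remains after subtracting a best rank-one
approximation, so that $\|X|_c\|_1=\sum_{j\ge2}\lambda_j(X)$. Fix the absolute
constant
\begin{equation}\label{eq:delta}
  \delta=\tfrac15\cdot4^{-4}\cdot11^{-9}.
\end{equation}

\begin{theorem}[Recovery of approximately unitary channels]\label{thm:general}
Let $U_1,\dots,U_m$ be independent samples from a unitary $3$-design, with
$m\ge2d^2/\delta^2$. With probability at least $1-e^{-\delta^2m}$ the following
holds for all $X\in\mc K$, $\epsilon\in\RR^m$ and $q\in[1,\infty]$. If
$f=\mc A(X)+\epsilon$ and $Z^\sharp$ minimises $\|\mc A(Z)-f\|_{\ell_q}$ over
$Z\in\mc K$, then
\begin{equation}
  \|Z^\sharp-X\|_2\le\|Z^\sharp-X\|_1
  \le4\,\|X|_c\|_1+\frac6\delta\,d^2m^{-1/q}\|\epsilon\|_{\ell_q}.
\end{equation}
\end{theorem}

In view of Proposition~\ref{prop:design}, Theorem~\ref{thm:main} is the case
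$q=2$ and $X|_c=0$. We deduce Theorem~\ref{thm:general} from the next lemma,
which is proved afterwards.

\begin{lemma}[Separation of distant states]\label{lem:separation}
In the setting of Theorem~\ref{thm:general}, with probability at least
$1-e^{-\delta^2m}$ we have $\Em|S_\rho-S_\sigma|\ge\delta$ for all states
$\rho,\sigma$ such that $\|\rho-\sigma\|_2\ge\frac12$ and both partial traces of
$\rho-\sigma$ vanish.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Work on the event of Lemma~\ref{lem:separation}. Let $W=X-Z^\sharp$, which we
may assume to be non-zero. Both partial traces of $W$ vanish. In particular its
positive and negative parts have the same trace $\tau=\frac12\|W\|_1$, so
$W=\tau(\rho-\sigma)$ for two states $\rho,\sigma$.

Suppose first that $\|\rho-\sigma\|_2<\frac12$. Then
$\lambda_1(W)\le\|W\|_2<\tau/2$. Since $X-W=Z^\sharp$ is positive semidefinite,
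the min-max principle gives $\lambda_j(W)\le\lambda_j(X)$ for all $j$. Therefore
\[
  \tau=\sum_j\max\{\lambda_j(W),0\}\le\frac\tau2+\|X|_c\|_1 ,
\]
that is, $\|W\|_1\le4\|X|_c\|_1$.

Otherwise Lemma~\ref{lem:separation} applies. With \eqref{eq:A} and $\Tr W=0$ it
gives
\[
  \delta\tau\le\Em|S_W|=\frac{d(d+1)}{m}\|\mc A(W)\|_{\ell_1}
  \le\frac32\,d^2m^{-1/q}\|\mc A(W)\|_{\ell_q}.
\]
As $X$ is feasible,
$\|\mc A(Z^\sharp)-f\|_{\ell_q}\le\|\mc A(X)-f\|_{\ell_q}=\|\epsilon\|_{\ell_q}$,
and so $\|\mc A(W)\|_{\ell_q}\le2\|\epsilon\|_{\ell_q}$. Hence
$\|W\|_1=2\tau\le6\delta^{-1}d^2m^{-1/q}\|\epsilon\|_{\ell_q}$.
\end{proof}

\subsubsection*{Establishing the separation of distant states}

For a state $\rho$ define the function
\begin{equation}
  h_\rho=\frac1{2+S_\rho}.
\end{equation}
The next lemma is the only place where the finite sample is analysed. It holds
for every $\delta>0$ and needs no design property.

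\begin{lemma}[Uniform convergence of reciprocals]\label{lem:uniform}
Let $U_1,\dots,U_m$ be independent copies of any random unitary $U$, with
$m\ge2D/\delta^2$. With probability at least $1-e^{-\delta^2m}$, all states
$\rho$ satisfy $|\Em h_\rho-\EE h_\rho|\le\delta$.
\end{lemma}

\begin{proof}
Let
\[
  \varphi_\rho(g)=\frac{e^{-\langle g,\Sigma^{-1}g\rangle}}{\pi^D\det\Sigma},
  \qquad\Sigma=\rho+\Id/D,
\]
be the density of the complex Gaussian on $\CC^D$ with covariance $\Sigma$, and
let $\varphi_0$ be the one with covariance $\Id/D$. Under $\varphi_\rho$, the
variable $|\langle v_U,g\rangle|^2$ is exponentially distributed with mean
$\langle v_U,\Sigma v_U\rangle=S_\rho(U)+1$. Consequently
$h_\rho(U)=\int e^{-|\langle v_U,g\rangle|^2}\varphi_\rho(g)\rmd g$, and
\begin{equation}\label{eq:Delta}
  \Em h_\rho-\EE h_\rho=\int\Delta\,\varphi_\rho\rmd g,\qquad
  \Delta(g):=\frac1m\sum_{i=1}^me^{-|\langle v_{U_i},g\rangle|^2}
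  -\EE\,e^{-|\langle v_U,g\rangle|^2}.
\end{equation}

Hoeffding's lemma \cite{Hoeffding} states that
$\EE e^{s(Y-\EE Y)}\le e^{s^2/8}$ for all real $s$ and every random variable $Y$
with values in $[0,1]$. Put $t=4\delta m$. For each fixed $g$, independence and
the choices $s=\pm t/m$ give
$\EE e^{t|\Delta(g)|}\le2e^{t^2/(8m)}=2e^{2\delta^2m}$. By Fubini's theorem and
Markov's inequality,
\begin{equation}\label{eq:event}
  \int e^{t|\Delta|}\varphi_0\rmd g\le2e^{3\delta^2m}
\end{equation}
with probability at least $1-e^{-\delta^2m}$. This event does not involve
$\rho$, and we assume from now on that it occurs.

Let $\rho$ be any state. Under $\varphi_\rho$ the means of $\|g\|^2$ and
$\langle g,\Sigma^{-1}g\rangle$ are $\Tr\Sigma=2$ and $D$, so
\begin{equation}\label{eq:entropy}
  \int\varphi_\rho\log\frac{\varphi_\rho}{\varphi_0}\rmd g
  =2D-D-\log\det(\Id+D\rho)\le D .
\end{equation}
Using \eqref{eq:entropy}, Jensen's inequality and \eqref{eq:event} in turn, we
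obtain
\begin{align*}
  t\int|\Delta|\,\varphi_\rho\rmd g
  &\le D+\int\varphi_\rho
     \log\Bigl(e^{t|\Delta|}\frac{\varphi_0}{\varphi_\rho}\Bigr)\rmd g\\
  &\le D+\log\int e^{t|\Delta|}\varphi_0\rmd g
  \;\le\;D+\log2+3\delta^2m\;\le\;4\delta^2m .
\end{align*}
Dividing by $t=4\delta m$ and recalling \eqref{eq:Delta} proves the lemma.
\end{proof}

It remains to carry out the argument announced in \eqref{eq:idea}. H\"older's
inequality takes the part that the third-moment Paley--Zygmund inequality has in
Ref.~\cite{Gilles}.

\begin{proof}[Proof of Lemma~\ref{lem:separation}]
Work on the event of Lemma~\ref{lem:uniform}. Given $\rho,\sigma$ as in the
statement, put $a=2+S_\rho$, $b=2+S_\sigma$ and
\begin{equation}\label{eq:G}
  G:=h_\rho+h_\sigma-2h_{(\rho+\sigma)/2}
  =\frac1a+\frac1b-\frac4{a+b}=\frac{(a-b)^2}{ab(a+b)} .
\end{equation}
From $|a-b|\le a+b$ and $1\le ab\le(a+b)^2$ we get
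\begin{equation}\label{eq:sandwich}
  \frac{(a-b)^8}{(a+b)^9}\le G\le|a-b| .
\end{equation}
Lemma~\ref{lem:second} gives $\EE(a-b)^2\ge\frac14$. Lemma~\ref{lem:third} and
the triangle inequality in $L^3$ give
$(\EE(a+b)^3)^{1/3}\le4+2\cdot36^{1/3}<11$. By the left half of
\eqref{eq:sandwich} and H\"older's inequality,
\[
  \frac14\le\EE\bigl[G^{1/4}(a+b)^{9/4}\bigr]
  \le(\EE G)^{1/4}\bigl(\EE(a+b)^3\bigr)^{3/4}\le(11^9\,\EE G)^{1/4}.
\]
By \eqref{eq:delta}, this says that $\EE G\ge5\delta$. Now apply
Lemma~\ref{lem:uniform} to the three states in \eqref{eq:G}. Together with the
right half of \eqref{eq:sandwich}, it yields
\[
  \Em|S_\rho-S_\sigma|\ge\Em G\ge\EE G-4\delta\ge\delta .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Knill} E.~Knill et al., \emph{Randomized benchmarking of quantum
gates}, Phys.\ Rev.\ A \textbf{77}, 012307 (2008).

\bibitem{Magesan} E.~Magesan, J.~M.~Gambetta and J.~Emerson, \emph{Scalable and
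robust randomized benchmarking of quantum processes}, Phys.\ Rev.\ Lett.\
\textbf{106}, 180504 (2011).

\bibitem{Gross} D.~Gross, Y.-K.~Liu, S.~T.~Flammia, S.~Becker and J.~Eisert,
\emph{Quantum state tomography via compressed sensing}, Phys.\ Rev.\ Lett.\
\textbf{105}, 150401 (2010).

\bibitem{Flammia} S.~T.~Flammia, D.~Gross, Y.-K.~Liu and J.~Eisert,
\emph{Quantum tomography via compressed sensing: error bounds, sample complexity
and efficient estimators}, New J.\ Phys.\ \textbf{14}, 095022 (2012).

\bibitem{Kimmel} S.~Kimmel, M.~P.~da Silva, C.~A.~Ryan, B.~R.~Johnson and
T.~Ohki, \emph{Robust extraction of tomographic information via randomized
benchmarking}, Phys.\ Rev.\ X \textbf{4}, 011050 (2014).

\bibitem{KimmelLiu} S.~Kimmel and Y.-K.~Liu, \emph{Phase retrieval using unitary
2-designs}, arXiv:1510.08887.

\bibitem{Roth} I.~Roth, R.~Kueng, S.~Kimmel, Y.-K.~Liu, D.~Gross, J.~Eisert and
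M.~Kliesch, \emph{Recovering quantum gates from few average gate fidelities},
Phys.\ Rev.\ Lett.\ \textbf{121}, 170502 (2018), arXiv:1803.00572. Statement
numbers refer to the arXiv version.

\bibitem{ZKGG} H.~Zhu, R.~Kueng, M.~Grassl and D.~Gross, \emph{The Clifford
group fails gracefully to be a unitary 4-design}, arXiv:1609.08172.

\bibitem{Helsen} J.~Helsen, J.~J.~Wallman and S.~Wehner, \emph{Representations
of the multi-qubit Clifford group}, J.\ Math.\ Phys.\ \textbf{59}, 072201
(2018).

\bibitem{Kabanava} M.~Kabanava, R.~Kueng, H.~Rauhut and U.~Terstiege,
\emph{Stable low-rank matrix recovery via null space properties}, Inf.\
Inference \textbf{5}, 405 (2016).

\bibitem{Mendelson} S.~Mendelson, \emph{Learning without concentration}, J.\ ACM
\textbf{62}(3) (2015).

\bibitem{Tropp} J.~A.~Tropp, \emph{Convex recovery of a structured signal from
independent random linear measurements}, in Sampling Theory, a Renaissance
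(2015), pp.~67--101.

\bibitem{Gilles} T.~Gilles, \emph{Stable low-rank matrix recovery from
3-designs}, arXiv:2512.11642.

\bibitem{HuangLi} G.~Huang and S.~Li, \emph{Low-rank matrix recovery via
heavy-tailed quadratic sampling}, arXiv:2607.08671.

\bibitem{Yang} Z.~Yang, B.~Xiao and H.~Zhu, \emph{Sharp uniform Fisher
information bounds from projective designs}, arXiv:2611.17288.

\bibitem{McAllester} D.~A.~McAllester, \emph{Some PAC-Bayesian theorems}, Mach.\
Learn.\ \textbf{37}, 355 (1999).

\bibitem{Langford} J.~Langford and J.~Shawe-Taylor, \emph{PAC-Bayes \& margins},
Advances in Neural Information Processing Systems \textbf{15} (2002).

\bibitem{Audibert} J.-Y.~Audibert and O.~Catoni, \emph{Robust linear least
squares regression}, Ann.\ Statist.\ \textbf{39}, 2766 (2011).

\bibitem{Oliveira} R.~I.~Oliveira, \emph{The lower tail of random quadratic
forms, with applications to ordinary least squares and restricted eigenvalue
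properties}, arXiv:1312.2903.

\bibitem{Zhivotovskiy} N.~Zhivotovskiy, \emph{Dimension-free bounds for sums of
independent matrices and simple tensors via the variational principle},
arXiv:2108.08198.

\bibitem{Demanet} L.~Demanet and P.~Hand, \emph{Stable optimizationless recovery
from phaseless linear measurements}, arXiv:1208.1803.

\bibitem{Kalev} A.~Kalev, R.~L.~Kosut and I.~H.~Deutsch, \emph{Quantum
tomography protocols with positivity are compressed sensing protocols}, npj
Quantum Inf.\ \textbf{1}, 15018 (2015).

\bibitem{Horodecki} M.~Horodecki, P.~Horodecki and R.~Horodecki, \emph{General
teleportation channel, singlet fraction, and quasidistillation}, Phys.\ Rev.\ A
\textbf{60}, 1888 (1999).

\bibitem{Nielsen} M.~A.~Nielsen, \emph{A simple formula for the average gate
fidelity of a quantum dynamical operation}, Phys.\ Lett.\ A \textbf{303}, 249
(2002).

\bibitem{Zhu} H.~Zhu, \emph{Multiqubit Clifford groups are unitary 3-designs},
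Phys.\ Rev.\ A \textbf{96}, 062336 (2017).

\bibitem{Webb} Z.~Webb, \emph{The Clifford group forms a unitary 3-design},
Quantum Inf.\ Comput.\ \textbf{16}, 1379 (2016).

\bibitem{Hoeffding} W.~Hoeffding, \emph{Probability inequalities for sums of
bounded random variables}, J.\ Amer.\ Statist.\ Assoc.\ \textbf{58}, 13 (1963).

\end{thebibliography}

\end{document}
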